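\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{bm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\done}{\hfill$\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\title{Spatial Regression With Multiplicative Errors, and a Short Proof of Its Asymptotic Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Distance measurements in geodesy often carry errors that are both multiplicative and spatially dependent. You, Wu, Lim, Yoon and Choi (2023) proposed a modified least squares estimator for such data, and derived its asymptotic normality and an oracle property from a central limit theorem of Lahiri (2003). We give a short proof that includes the central limit step. It uses no blocking, and the only result it takes from the theory of mixing is the classical covariance inequality. A single expansion of the gradient then gives consistency, normality and sparsity. The normality theorem is obtained in full, for almost every sampling design and under weaker assumptions. The oracle theorem is false as printed: its limit law inverts the wrong matrix, and its Lipschitz condition on the penalty has to be uniform in the sample size. We give counterexamples on both points and prove the corrected statement.
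\end{abstract}

\section{Introduction}\label{section:introduction}

In light detection and ranging (LiDAR) and related geodetic techniques, the size of an error grows with the distance being measured. A natural model for a measurement at a site $\bm s$ is therefore
\begin{equation}\label{eq:multiplicative}
z(\bm s)=\bm x(\bm s)^T\bm\theta\cdot\varsigma(\bm s),
\end{equation}
where $\varsigma$ is a positive random field. Taking logarithms produces a nonlinear regression whose errors are spatially dependent and have an unknown mean.

The large sample theory of nonlinear least squares goes back to \citet{jennrich}. \citet{lim} removed an unknown error mean by centering the residuals, and \citet{you2022} extended this device to time series. For variable selection, \citet{fanli} introduced the smoothly clipped absolute deviation (SCAD) penalty and the oracle property, which \citet{wangzhu} carried over to spatial linear regression. \citet{you2023} combined these lines of work for randomly located sites. Their main results are asymptotic normality (their Theorem 3) and the oracle property (their Theorem 4).

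The difficult part of both results is a central limit theorem, conditional on the sites, for a weighted sum of a mixing random field. \citet{you2023} quote it from \citet[Theorem 3.2]{lahiri}. That theorem, which also covers unbounded weights and infill sampling, rests on Bernstein's blocking method, as does later work on this design such as \citet{kurisu}. One cuts the region into large and small blocks, discards the small and the boundary blocks, replaces the remaining block sums by independent copies, and verifies a Lindeberg condition.

Blocks can be avoided by the method of \citet{stein}. \citet{bolthausen} applied it on the lattice, and \citet{jenish} to sites that keep a minimum distance from each other, which random sites do not. \citet{kojevnikov} allow more general configurations, with more than four moments. Bolthausen's argument requires the variance of a quadratic form in the observations, which is a sum over four indices. \citet{tikhomirov} instead used nested neighborhoods to derive a differential equation for the characteristic function; see \citet{takahata} and \citet{guyon} for related rates of convergence on the lattice.

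We use the idea of Stein and Tikhomirov with only two neighborhoods. After one truncation, every remainder is bounded by a second moment or by a single mixing coefficient, so neither blocks nor fourth moments of the errors appear. The random sites are handled by the usual moment and Borel--Cantelli argument, shortened by a count of spanning forests of the kind familiar from geometric probability \citep{penrose}. The separate expansions that \citet{you2023} make for each theorem are replaced by one expansion of the gradient, from which sparsity follows as in \citet{fanli}. These tools are classical. Our contribution is to arrange them into a short and complete proof, and to correct the oracle statement.

Section \ref{section:methods} gives the assumptions and theorems and compares them with the original ones. Section \ref{section:results} contains the examples that explain the differences, and Section \ref{section:conclusion} concludes. The theorems are proved in the Appendix.

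\section{Materials and methods}\label{section:methods}

\subsection{Multiplicative regression with spatially correlated errors}

The logarithm of \eqref{eq:multiplicative} is a special case of
\[
y(\bm s_j)=g(\bm x(\bm s_j);\bm\theta_0)+\varepsilon(\bm s_j),\qquad j=1,\ldots,n,
\]
where $g$ is known and $\bm\theta_0\in\Theta\subset\R^p$. Write $e_j(\bm\theta)=y(\bm s_j)-g(\bm x(\bm s_j);\bm\theta)$ for the residuals and $\bar e(\bm\theta)$ for their average. The two criteria are
\[
S_n(\bm\theta)=\sum_{j=1}^n\{e_j(\bm\theta)-\bar e(\bm\theta)\}^2,\qquad
Q_n(\bm\theta)=S_n(\bm\theta)+n\sum_{k=1}^p p_{\lambda_n}(|\theta_k|).
\]
The penalty $p_{\lambda_n}$ is continuous on $[0,\infty)$ and has derivative $q_n$ on $(0,\infty)$. The nonzero coordinates of $\bm\theta_0$ are the first $s$. By a \emph{consistent estimator} from a criterion we mean a sequence that converges to $\bm\theta_0$ in probability and is a local minimizer of the criterion with probability tending to one.

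\subsection{Asymptotic framework and sampling designs}

Let $\bm U=(\bm U_1,\bm U_2,\ldots)$ be independent of the errors and consist of independent vectors with a common density $\phi$ on a Borel set $R_0\subset[-1/2,1/2]^d$. We put $\phi=0$ outside $R_0$. The sites are $\bm s_j=\eta_n\bm U_j$ for $j\le n$, where $n/\eta_n^d\to1$. Distances between sites are taken in the $\ell^1$ norm.

\subsection{Notation and assumptions}

The letter $C$ denotes a constant that does not depend on $n$ and may change from line to line. Put $\dot{\bm g}(\bm s)=\partial g(\bm x(\bm s);\bm\theta_0)/\partial\bm\theta$. For $D,E\subset\R^d$, let $\tilde\alpha(D,E)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ and $B$ determined by the errors on $D$ and on $E$, respectively.

\begin{assumption}[Model and design]\label{a:model}\leavevmode
\begin{enumerate}[label=(\arabic*)]
\item The map $\bm x:\R^d\to\mathcal D$ is Borel, $g$ is $C^2$ on the compact set $\mathcal D\times\Theta$, and $\bm\theta_0$ is interior to $\Theta$.
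\item The density $\phi$ is bounded.
\item For every $\bm h\in\R^d$, the following limits exist:
\begin{gather*}
\E\dot{\bm g}(\eta_n\bm U_1)\to\bm\Delta_g,\qquad
\E[\dot{\bm g}(\eta_n\bm U_1)\dot{\bm g}(\eta_n\bm U_1)^T]\to\bm\Delta_{g^2},\\
\int\dot{\bm g}(\eta_n\bm u+\bm h)\phi^2(\bm u)\,d\bm u\to\bm r_1(\bm h),\\
\int\dot{\bm g}(\eta_n\bm u+\bm h)\dot{\bm g}(\eta_n\bm u)^T\phi^2(\bm u)\,d\bm u\to\bm r_2(\bm h).
\end{gather*}
\item The matrix $\bm\Sigma_g=\bm\Delta_{g^2}-\bm\Delta_g\bm\Delta_g^T$ is invertible, and hence positive definite.
\end{enumerate}
\end{assumption}

\begin{assumption}[Spatially correlated errors]\label{a:errors}\leavevmode
\begin{enumerate}[label=(\arabic*)]
\item The field $\varepsilon$ has a constant mean $\mu$ and a Borel covariance function $\sigma(\bm h)=\Cov(\varepsilon(\bm s),\varepsilon(\bm s+\bm h))$. For some $\delta>0$, $\sup_{\bm s}\E|\varepsilon(\bm s)|^{2+\delta}<\infty$.
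\item There are $\tau_1>(2+\delta)d/\delta$ and $0\le\kappa<(\tau_1-d)/(2d)$ such that
\[
\tilde\alpha(D,E)\le Ca^{-\tau_1}(\#D+\#E)^{\kappa}
\]
for all $a\ge1$ and all finite sets $D,E$ at distance at least $a$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Penalty function]\label{a:penalty}\leavevmode
\begin{enumerate}[label=(\arabic*)]
\item $q_n(|\theta_{0k}|)=O(n^{-1/2})$ for $k\le s$.
\item There are $t_0>0$ and $d_n\to0$ such that, for large $n$, $k\le s$ and $0<|t|<t_0$,
\[
\bigl|q_n(|\theta_{0k}|+t)-q_n(|\theta_{0k}|)\bigr|\le d_n|t|+Ct^2,\qquad q_n(|t|)\ge-Ct^2 .
\]
\item $n^{1/2}\inf\{q_n(t):0<t\le Kn^{-1/2}\}\to\infty$ for every $K>0$.
\end{enumerate}
\end{assumption}

Measurability and the interior position of $\bm\theta_0$ are tacit in \citet{you2023}, and their limit theorems are stated in terms of $\bm\Sigma_g^{-1}$. With these conventions, their assumptions contain Assumptions \ref{a:model} and \ref{a:errors}-(1). We do not need their condition on the boundary of $R_0$, or the continuity and positivity of $\phi$. Nor do we need their bound $\lambda_\varepsilon=O(1)$ on the largest eigenvalue of the covariance matrix of the sampled errors. The next two remarks derive our remaining conditions from theirs.

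\begin{remark}\label{r:mixing}\normalfont
\citet{you2023} assume $\tilde\alpha(D,E)\le Ca^{-\tau_1}b^{\tau_2}$ for disjoint unions of cubes that are at distance at least $a$ and have volume at most $b$. A finite set can be covered by disjoint cubes of arbitrarily small diameter and total volume. Taking $b=1$ therefore gives Assumption \ref{a:errors}-(2) with $\kappa=0$, in every dimension and for any $\tau_2$.

We allow $\kappa>0$ so that the proof does not depend on this feature of the definition. If only unit lattice cubes were admitted, covering would give $\kappa=\tau_2$. Our range includes their range $\tau_2<(\tau_1-d)/(4d)$ for $d\ge2$, and the convention $\tau_2=0$ for $d=1$ of \citet{lahirizhu}.
\end{remark}

\begin{remark}\label{r:penalty}\normalfont
Let $s\ge1$. Besides Assumption \ref{a:penalty}-(1), the oracle theorem of \citet{you2023} requires that $q_n'$ be Lipschitz and that
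\[
d_n=\max_{k\le s}|q_n'(|\theta_{0k}|)|\to0,\quad \lambda_n\to0,\quad n^{1/2}\lambda_n\to\infty,\quad\liminf_n q_n(0+)/\lambda_n>0 .
\]
Their proof also uses $p_{\lambda_n}\ge0=p_{\lambda_n}(0)$. We take the Lipschitz constant $L$ to be independent of $n$, since otherwise the theorem fails (Section \ref{section:linear}).

Taylor's formula then gives the first inequality in Assumption \ref{a:penalty}-(2). The second follows from $0\le p_{\lambda_n}(2t)=\int_0^{2t}q_n\le2tq_n(t)+Lt^3/3$. Finally, $|q_n'(t)|\le d_n+L\bigl|t-|\theta_{01}|\bigr|\le C$ on $(0,1]$. Thus $q_n(t)\ge q_n(0+)-Ct$ there, which gives Assumption \ref{a:penalty}-(3).

Condition (3) is close to one in \citet{you2022}. Assumption \ref{a:penalty} also holds for SCAD when $\lambda_n\to0$ and $n^{1/2}\lambda_n\to\infty$, although its $q_n'$ has jumps: its $q_n$ is nonnegative, equals $\lambda_n$ on $(0,\lambda_n]$, and vanishes beyond a fixed multiple of $\lambda_n$.
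\end{remark}

\subsection{Asymptotic properties}

The theorems hold conditionally on $\bm U$, for almost every $\bm U$. Define
\[
\bm r(\bm h)=\bm r_2(\bm h)-\bm\Delta_g\{\bm r_1(\bm0)+\bm r_1(\bm h)\}^T+\E[\phi(\bm U_1)]\bm\Delta_g\bm\Delta_g^T ,
\]
and let $\bm\Sigma_\theta$ be the symmetric part of $\sigma(\bm0)\bm\Sigma_g+\int\sigma(\bm h)\bm r(\bm h)\,d\bm h$. This is the matrix of \citet{you2023}, who identify it through its quadratic form. It is allowed to be singular.

\begin{theorem}[Consistency]\label{t:consistency}
Under Assumptions \ref{a:model}, \ref{a:errors} and \ref{a:penalty}-(1),(2), a consistent estimator from $Q_n$ exists, and every such estimator satisfies $\hat{\bm\theta}-\bm\theta_0=O_p(n^{-1/2})$. This applies in particular to the zero penalty, that is, to $S_n$.
\end{theorem}

\begin{theorem}[Asymptotic normality]\label{t:normality}
Under Assumptions \ref{a:model} and \ref{a:errors}, every consistent estimator $\hat{\bm\theta}^{(s)}$ from $S_n$ satisfies
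\[
n^{1/2}(\hat{\bm\theta}^{(s)}-\bm\theta_0)\overset d\to N(\bm0,\bm\Sigma_g^{-1}\bm\Sigma_\theta\bm\Sigma_g^{-1}).
\]
\end{theorem}

For the next result, a subscript $1$ on a bold vector selects its first $s$ coordinates, and a subscript $11$ on a matrix selects its leading $s\times s$ block. Put $\bm H=(\bm\Sigma_g)_{11}$ and $\bm\beta_{n,s}=(q_n(|\theta_{0k}|)\sgn\theta_{0k})_{k\le s}$.

\begin{theorem}[Oracle property]\label{t:oracle}
Under Assumptions \ref{a:model}--\ref{a:penalty}, every consistent estimator $\hat{\bm\theta}$ from $Q_n$ satisfies
\begin{enumerate}[label=(\roman*)]
\item $P(\hat\theta_k=0)\to1$ for $k>s$;
\item $n^{1/2}\{\hat{\bm\theta}_1-\bm\theta_{01}+(2\bm H)^{-1}\bm\beta_{n,s}\}\overset d\to N(\bm0,\bm H^{-1}(\bm\Sigma_\theta)_{11}\bm H^{-1})$.
\end{enumerate}
\end{theorem}

\begin{remark}\normalfont
Theorems \ref{t:normality} and \ref{t:oracle}-(i) have the same conclusions as Theorems 3 and 4-(i) of \citet{you2023}. Their Theorem 4-(ii) has $(\bm\Sigma_g^{-1})_{11}$ in place of $\bm H^{-1}$ in the centering, and has the covariance $(\bm\Sigma_g^{-1}\bm\Sigma_\theta\bm\Sigma_g^{-1})_{11}$. The two versions agree when the off-diagonal block of $\bm\Sigma_g$ is zero. In general, the block must be taken before the inverse.
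\end{remark}

\section{Illustrative results}\label{section:results}

This section explains our departures from the original statements. The proofs do not depend on it.

\subsection{Linear example}\label{section:linear}

Take $d=1$, $\eta_n=n$, and $\phi=1$ on $(-1/2,1/2)$. Let the errors at distinct sites be independent standard normal variables, and set
\[
g(\bm x;\bm\theta)=\bm x^T\bm\theta,\qquad\bm x(t)=\sqrt2(\cos t,\ \cos t+\sin t)^T,\qquad\bm\theta_0=(1,0)^T,
\]
with $\Theta=[-2,2]^2$ and $\lambda_n=n^{-1/4}$. The limits in Assumption \ref{a:model}-(3) exist by periodicity. All conditions of \citet{you2023} on the model and the errors hold, and
\[
\bm\Sigma_\theta=\bm\Sigma_g=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad
\bm\Sigma_g^{-1}=\begin{pmatrix}2&-1\\-1&1\end{pmatrix}.
\]

First let $p_{\lambda_n}(0)=0$ and $q_n(t)=(\lambda_n^{1/2}-t)_+^2$. This penalty meets all the conditions in Remark \ref{r:penalty}, with $L=2$, and it is constant near $1$ for large $n$. When $\hat\theta_2=0$ and $\hat\theta_1$ is near $1$, the estimate $\hat\theta_1$ is therefore the ordinary slope of $y$ on $x_1$. That slope is normal with mean $1$ and variance $(1+o(1))/n$. Hence sparsity forces $n^{1/2}(\hat\theta_1-1)\overset d\to N(0,1)$, as Theorem \ref{t:oracle} states. The original formula gives $N(0,2)$.

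Next let $p_{\lambda_n}(t)=\lambda_nn^{-2}(1-e^{-n^2t})$. It meets the same conditions, except that the Lipschitz constant depends on $n$. Here $0\le Q_n-S_n\le2n^{-5/4}$, and $S_n$ is quadratic with Hessian $2n(\bm\Sigma_g+o(1))$. The global minimizers of $Q_n$ and $S_n$ thus differ by $o_p(n^{-1/2})$. It follows that $n^{1/2}\hat\theta_2\overset d\to N(0,1)$, so $P(\hat\theta_2=0)\to0$ and sparsity fails.

\subsection{LiDAR example}

Remark 2 of \citet{you2023} asserts that $\bm\Sigma_g$ is automatically invertible, but this has to be assumed. For $g=\log(\bm x^T\bm\theta)$ we have $\bm\theta_0^T\dot{\bm g}\equiv1$, and so $\bm\Sigma_g\bm\theta_0=\bm0$. Indeed, $S_n(c\bm\theta)=S_n(\bm\theta)$ for $c>0$. Before the theorems are applied to \eqref{eq:multiplicative}, the scale must be fixed, for instance by fixing one nonzero coefficient.

Dropping the condition $\lambda_\varepsilon=O(1)$ also matters. Suppose that $\sigma\ge c>0$ near the origin, as for the usual geostatistical covariances with or without a nugget, and that $\phi$ is continuous and positive on an open set. Choose order $n$ disjoint cubes of a fixed small side, each with sampling probability of order $1/n$. For fixed $k$, let $F$ count those that contain at least $k$ sites. Then $\E F\ge c_kn$ for some $c_k>0$ and large $n$, and moving one site changes $F$ by at most one. The bounded differences inequality \citep{mcdiarmid} gives $P(F=0)\le\exp(-2c_k^2n)$, which is summable. Since $k$ sites in one cube force $\lambda_\varepsilon\ge ck$, we get $\lambda_\varepsilon\to\infty$ almost surely. The eigenvalue condition therefore excludes all these covariances.

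\section{Summary and discussion}\label{section:conclusion}

We have proved asymptotic normality and the corrected oracle property from a law of large numbers for pairs of sites, a differential equation for a characteristic function, and one expansion of the gradient. The sampling region is never partitioned, which is why its boundary plays no role.

Our central limit argument is written for bounded weights and $n/\eta_n^d\to1$, which is the setting of \citet{you2023}. We do not claim the further cases covered by \citet{lahiri}. We have also not treated the preliminary rate $(\lambda_\varepsilon/n)^{1/2}$ that \citet{you2023} state for errors that need not be stationary or mixing, since Theorems \ref{t:normality} and \ref{t:oracle} do not require it.

\appendix
\section{Proofs}

We use Davydov's covariance inequality \citep[Section 1.2.2]{doukhan}. If real random variables $Y$ and $Y'$ are determined by the errors on $D$ and on $E$, then
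\begin{equation}\label{eq:davydov}
|\Cov(Y,Y')|\le8\,\tilde\alpha(D,E)^{1-2/\nu}\|Y\|_\nu\|Y'\|_\nu,\qquad2<\nu\le\infty .
\end{equation}
By Assumption \ref{a:errors}-(2), we can fix $\nu\in(2,2+\delta)$ and $\gamma$ such that
\begin{equation}\label{eq:exponents}
\tau_1(1-2/\nu)>d,\qquad\frac{1/2+\kappa}{\tau_1}<\gamma<\frac1{2d}.
\end{equation}
The function $\rho(\bm h)=(1+\|\bm h\|_1)^{-\tau_1(1-2/\nu)}$ is then integrable. If $Y$ is a function of $\varepsilon(\bm s)$ and $Y'$ is a function of $\varepsilon(\bm s')$, then \eqref{eq:davydov} gives
\begin{equation}\label{eq:cov}
|\Cov(Y,Y')|\le C\|Y\|_\nu\|Y'\|_\nu\,\rho(\bm s-\bm s').
\end{equation}
In particular, $|\sigma|\le C\rho$. Put
\[
m=n^\gamma,\qquad\bm w(\bm s)=\dot{\bm g}(\bm s)-\bm\Delta_g,\qquad\bm w_j=\bm w(\bm s_j),\qquad\xi_j=\varepsilon(\bm s_j)-\mu .
\]

\begin{lemma}[The sites]\label{l:sites}
For almost every $\bm U$,
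\begin{enumerate}[label=(\alph*)]
\item $N_n:=\max_j\#\{l:\|\bm s_l-\bm s_j\|_1\le2m\}=O(m^d)$;
\item $n^{-1}\sum_{j,l}\rho(\bm s_j-\bm s_l)=O(1)$;
\item $n^{-1}\sum_j\bm w_j\to\bm0$ and $n^{-1}\sum_j\bm w_j\bm w_j^T\to\bm\Sigma_g$;
\item $n^{-1}\sum_{j,l:\,\|\bm s_j-\bm s_l\|_1\le m}\sigma(\bm s_j-\bm s_l)\bm w_j\bm w_l^T\to\bm\Sigma_\theta$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
The sites are independent, almost surely distinct, and have density at most $C/n$. Given $\bm s_j$, the number $J$ of other sites within distance $2m$ is binomial with mean at most $C_0m^d$. Hence $\E e^J\le\exp(2C_0m^d)$, and $P(N_n>1+3C_0m^d)\le n\exp(-C_0m^d)$. The Borel--Cantelli lemma gives (a).

Now let $f_n$ be Borel with $|f_n(\bm s,\bm s')|\le C\rho(\bm s-\bm s')$, and put $F_{jl}=f_n(\bm s_j,\bm s_l)-\E f_n(\bm s_j,\bm s_l)$. Then $|F_{jl}|\le C$. For $j\ne l$, the conditional mean of $|F_{jl}|$ given either site is at most $C/n$. We claim that
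\begin{equation}\label{eq:fourth}
\E\Bigl(\sum_{j,l}F_{jl}\Bigr)^4=O(n^2).
\end{equation}
Regard each term of the expansion as a graph with four edges $jl$, loops and repetitions allowed, on the $k\le8$ indices that occur. Different components are independent, so the term vanishes if some component has only one edge. Otherwise there are at most two components, and a spanning forest has at least $k-2$ edges. Bound the factors outside the forest by $C$, and integrate out the leaves of the forest one at a time. The term is then $O(n^{2-k})$. There are $O(n^k)$ terms with $k$ indices, which proves \eqref{eq:fourth}.

By Markov's inequality and the Borel--Cantelli lemma, $n^{-1}\sum_{j,l}F_{jl}\to0$ almost surely. This applies to each entry of the sums in (b)--(d), where for (c) we take $f_n$ supported on $\bm s=\bm s'$. It remains to compute their means. The mean in (b) is at most $1+C\int\rho$, and the means in (c) converge as stated by Assumption \ref{a:model}-(3). In (d), the mean of the diagonal part tends to $\sigma(\bm0)\bm\Sigma_g$, and the mean of the rest is
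\[
\frac{n-1}{\eta_n^d}\int_{\|\bm h\|_1\le m}\sigma(\bm h)\int\bm w(\eta_n\bm u+\bm h)\bm w(\eta_n\bm u)^T\phi(\bm u+\bm h/\eta_n)\phi(\bm u)\,d\bm u\,d\bm h .
\]
The inner integral is uniformly bounded. For fixed $\bm h$, continuity of translation in $L^1$ lets us replace $\phi(\bm u+\bm h/\eta_n)$ by $\phi(\bm u)$. The inner integral therefore tends to
\[
\bm r_2(\bm h)-\bm r_1(\bm h)\bm\Delta_g^T-\bm\Delta_g\bm r_1(\bm0)^T+\E[\phi(\bm U_1)]\bm\Delta_g\bm\Delta_g^T ,
\]
which has the same symmetric part as $\bm r(\bm h)$. Since the matrix in (d) is symmetric, dominated convergence completes the proof. \done

\medskip
From now on we fix a design for which Lemma \ref{l:sites} holds. Constants may depend on it.

\begin{lemma}[The central limit theorem]\label{l:clt}
$\bm Z_n:=n^{-1/2}\sum_j\bm w_j\xi_j\overset d\to N(\bm0,\bm\Sigma_\theta)$.
\end{lemma}

\noindent\textbf{Proof.}
Fix $\bm b\in\R^p$. Let $\xi_j'$ be $\xi_j1\{|\xi_j|\le\log n\}$ minus its mean, and put
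\[
X_j=n^{-1/2}\bm b^T\bm w_j\xi_j',\qquad W=\sum_jX_j .
\]
Then $|X_j|\le M_n:=Cn^{-1/2}\log n$. Let $A_j$ and $B_j$ be the sums of $X_l$ over the sites with $\|\bm s_l-\bm s_j\|_1\le m$ and $\|\bm s_l-\bm s_j\|_1\le2m$, respectively.

Since $\nu<2+\delta$, we have $\max_j\|\xi_j-\xi_j'\|_\nu\to0$. By \eqref{eq:cov}, both $\Cov(\xi_j-\xi_j',\xi_l-\xi_l')$ and $\Cov(\xi_j',\xi_l')-\sigma(\bm s_j-\bm s_l)$ are $o(1)\rho(\bm s_j-\bm s_l)$, uniformly in $j$ and $l$. Lemma \ref{l:sites}-(b),(d) then gives
\begin{equation}\label{eq:truncation}
\E(\bm b^T\bm Z_n-W)^2\to0,\qquad V_n:=\sum_j\E[X_jA_j]\to V:=\bm b^T\bm\Sigma_\theta\bm b .
\end{equation}
Each $X_l$ occurs in at most $N_n$ of the sums $A_j$, and likewise for $B_j$. By \eqref{eq:cov} and Lemma \ref{l:sites}-(b),
\begin{equation}\label{eq:second}
\sum_j\E(A_j^2+B_j^2)\le2N_n\sum_{k,l}|\E X_kX_l|=O(N_n).
\end{equation}
Any two sets of sites at distance at least $m$ have $\tilde\alpha\le\alpha_n:=Cm^{-\tau_1}n^\kappa$. The choice of $\gamma$ in \eqref{eq:exponents} ensures that
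\begin{equation}\label{eq:small}
nM_n\alpha_n\to0,\qquad M_nN_n\to0 .
\end{equation}
In particular, $|A_j|\le M_nN_n\le1$ for large $n$.

Let $\psi_n(t)=\E e^{\ii tW}$, with $t$ in a fixed bounded interval. Taylor's formula gives
\[
\bigl|e^{\ii tW}-e^{\ii t(W-A_j)}-\ii tA_je^{\ii t(W-B_j)}\bigr|
\le t^2\bigl(\tfrac12A_j^2+|A_jB_j|\bigr)\le t^2(A_j^2+B_j^2).
\]
The variables $X_j$ and $W-A_j$ involve sets of sites at distance at least $m$, and so do $X_jA_j$ and $W-B_j$. Since $\E X_j=0$, inequality \eqref{eq:davydov} with exponent $\infty$, applied to real and imaginary parts, yields
\begin{align*}
\E[X_je^{\ii t(W-A_j)}]&=O(M_n\alpha_n),\\
\E[X_jA_je^{\ii t(W-B_j)}]&=\E[X_jA_j]\,\E e^{\ii t(W-B_j)}+O(M_n\alpha_n).
\end{align*}
Replacing $\E e^{\ii t(W-B_j)}$ by $\psi_n(t)$ changes the last product by at most $|t|M_n\E|A_j|\E|B_j|\le|t|M_n\E(A_j^2+B_j^2)$. Together these bounds show that, uniformly in $j$ and $t$,
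\[
\E[X_je^{\ii tW}]=\ii t\,\E[X_jA_j]\,\psi_n(t)+O\bigl(M_n\alpha_n+M_n\E(A_j^2+B_j^2)\bigr).
\]
Multiply by $\ii$ and sum over $j$. By \eqref{eq:truncation}--\eqref{eq:small},
\[
\psi_n'(t)=-tV\psi_n(t)+o(1)
\]
uniformly on bounded intervals. The derivative of $e^{Vt^2/2}\psi_n(t)$ thus tends to zero uniformly on bounded intervals, and $\psi_n(0)=1$. Hence $\psi_n(t)\to e^{-Vt^2/2}$. The first part of \eqref{eq:truncation} and the Cram\'er--Wold device finish the proof. \done

\begin{lemma}[The gradient]\label{l:gradient}
For any sequence $\epsilon_n\to0$, uniformly over $\|\bm v\|\le\epsilon_n$,
\[
(2n)^{-1}\nabla S_n(\bm\theta_0+\bm v)=\bm\Sigma_g\bm v-n^{-1/2}\bm Z_n+o_p(1)\,(\|\bm v\|+n^{-1/2}).
\]
\end{lemma}

\noindent\textbf{Proof.}
Let $G_j(\bm v)$ be $g(\bm x(\bm s_j);\bm\theta_0+\bm v)$ minus its average over $j$. Since $\sum_j\nabla G_j=\bm0$,
\[
\frac{\nabla S_n(\bm\theta_0+\bm v)}{2n}
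=\frac1n\sum_j\nabla G_j(\bm v)\{G_j(\bm v)-G_j(\bm0)\}-\frac1n\sum_j\nabla G_j(\bm v)\xi_j .
\]
Here $\nabla G_j(\bm0)=\bm w_j-\bar{\bm w}$, where $\bar{\bm w}=n^{-1}\sum_j\bm w_j\to\bm0$. By Lemma \ref{l:sites}-(c) and the boundedness of the derivatives of $g$, the first average is $\bm\Sigma_g\bm v+o(1)\|\bm v\|$. By uniform continuity of the second derivatives, the second average is
\[
n^{-1/2}\bm Z_n-\bar{\bm w}\,\frac1n\sum_j\xi_j+\Bigl(\frac1n\sum_j\nabla^2G_j(\bm0)\xi_j\Bigr)\bm v+o(1)\|\bm v\|\,\frac1n\sum_j|\xi_j| .
\]
By Lemma \ref{l:sites}-(b), any average of the $\xi_j$ with bounded nonrandom weights has variance $O(1/n)$. The two middle terms are therefore $o_p(n^{-1/2})$ and $o_p(1)\|\bm v\|$. The last term is $o_p(1)\|\bm v\|$, because $\E|\xi_j|\le C$. \done

\medskip
Every consistent estimator lies within some deterministic $\epsilon_n\to0$ of $\bm\theta_0$ with probability tending to one. Lemma \ref{l:gradient} may therefore be evaluated at $\hat{\bm v}=\hat{\bm\theta}-\bm\theta_0$. Below we work on the event, of probability tending to one, that $\hat{\bm\theta}$ is interior to $\Theta$, has its stated minimizing property, and has the same signs as $\bm\theta_0$ in the first $s$ coordinates.

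\bigskip
\noindent\textbf{Proof of Theorem \ref{t:consistency}}

\smallskip\noindent
For small $\bm v$, let $T_n(\bm v)$ be the derivative of $t\mapsto(2n)^{-1}Q_n(\bm\theta_0+t\bm v)$ at $t=1$. The penalty contributes
\[
\frac12\sum_{k\le s}v_k\,q_n(|\theta_{0k}+v_k|)\sgn\theta_{0k}+\frac12\sum_{k>s,\ v_k\ne0}|v_k|\,q_n(|v_k|).
\]
By Assumption \ref{a:penalty}-(1),(2), this is at least $-Cn^{-1/2}\|\bm v\|-o(1)\|\bm v\|^2$ when $\|\bm v\|\le\epsilon_n$. Lemmas \ref{l:clt} and \ref{l:gradient} now give, uniformly on this ball,
\[
T_n(\bm v)\ge\{\lambda_{\min}(\bm\Sigma_g)-o_p(1)\}\|\bm v\|^2-O_p(n^{-1/2})\|\bm v\| .
\]
Consequently, any $\hat{\bm v}=o_p(1)$ with $T_n(\hat{\bm v})\le0$ is $O_p(n^{-1/2})$. A consistent estimator has $T_n(\hat{\bm v})=0$, which proves the rate.

For existence, minimize the continuous function $Q_n(\bm\theta_0+\bm v)$ over the compact ball $\|\bm v\|\le n^{-1/4}$. A minimizer $\hat{\bm v}$ can be chosen measurably \citep[Lemma 2]{jennrich}. Moving toward the center cannot lower the value, so $T_n(\hat{\bm v})\le0$ and $\hat{\bm v}=O_p(n^{-1/2})$. With probability tending to one, $\hat{\bm v}$ is thus interior to the ball and gives a local minimizer. \done

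\bigskip
\noindent\textbf{Proof of Theorem \ref{t:normality}}

\smallskip\noindent
The gradient of $S_n$ vanishes at the estimator, and $\hat{\bm v}=O_p(n^{-1/2})$ by Theorem \ref{t:consistency}. Lemma \ref{l:gradient} gives $n^{1/2}\hat{\bm v}=\bm\Sigma_g^{-1}\bm Z_n+o_p(1)$, and Lemma \ref{l:clt} applies. \done

\bigskip
\noindent\textbf{Proof of Theorem \ref{t:oracle}}

\smallskip\noindent
For every $k$ with $\hat\theta_k\ne0$, local minimality gives
\begin{equation}\label{eq:stationary}
n^{-1/2}\,\partial_kS_n(\hat{\bm\theta})+n^{1/2}q_n(|\hat\theta_k|)\sgn\hat\theta_k=0 .
\end{equation}

\noindent\emph{Proof of (i).}
By Theorem \ref{t:consistency} and Lemmas \ref{l:clt} and \ref{l:gradient}, $Y_n:=n^{-1/2}\|\nabla S_n(\hat{\bm\theta})\|=O_p(1)$. For $k>s$ and $K>0$, equation \eqref{eq:stationary} implies
\[
P(\hat\theta_k\ne0)\le P(|\hat\theta_k|>Kn^{-1/2})+P\Bigl(Y_n\ge n^{1/2}\inf_{0<t\le Kn^{-1/2}}q_n(t)\Bigr)+o(1).
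\]
The second probability tends to zero by Assumption \ref{a:penalty}-(3). By Theorem \ref{t:consistency}, the upper limit of the first tends to zero as $K\to\infty$.

\medskip
\noindent\emph{Proof of (ii).}
By (i), the first $s$ coordinates of $\bm\Sigma_g\hat{\bm v}$ equal $\bm H\hat{\bm v}_1$ with probability tending to one. By Assumption \ref{a:penalty}-(2) and Theorem \ref{t:consistency}, $q_n(|\hat\theta_k|)=q_n(|\theta_{0k}|)+o_p(n^{-1/2})$ for $k\le s$. Substituting Lemma \ref{l:gradient} into the first $s$ equations \eqref{eq:stationary} therefore gives
\[
n^{1/2}\bigl(\bm H\hat{\bm v}_1+\tfrac12\bm\beta_{n,s}\bigr)=(\bm Z_n)_1+o_p(1).
\]
The matrix $\bm H$ is positive definite, being a principal block of $\bm\Sigma_g$. Multiply by $\bm H^{-1}$ and apply Lemma \ref{l:clt}. \done

\medskip
By bounded convergence, Lemmas \ref{l:clt} and \ref{l:gradient} also hold under the joint law of the sites and the errors. The same proofs then give the three theorems without conditioning on $\bm U$.

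\end{document}
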